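# Maximin $T$-efficiency for discrimination between polynomial models in several factors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how efficiently a single design can discriminate between the full polynomial models of degrees $k<n$ in $d$ factors when nothing is known about the coefficients. If the models differ by $s$ parameters, the known guarantee for the standardized maximin $T$-efficiency is $1/s$. For $k=n-1$ we solve the problem on the sphere for every degree and dimension, and determine the optimal value, all optimal designs and all least favorable alternatives. On the ball we show for all $k$, $n$ and $d$ that the multivariate arcsine design attains at least one quarter of the optimal value, and we find optimal designs for linear against quadratic and for quadratic against cubic models. On a product of $r$ balls and simplices of total dimension $d$, the optimal value is $s^{-1}(n/(n-k))^{(d-r)/2}$ up to constants depending only on $d$. For fixed $d$ and $n-k$ it is therefore of order $s^{-1/2}$ on the ball and the simplex, and of order $s^{-1}$ on the cube. For consecutive degrees, ellipses are the only centrally symmetric convex bodies in the plane with the order $s^{-1/2}$. All others have the order $s^{-1}$.

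## 1. Introduction

An experimenter who fits a response surface has to decide whether a polynomial of given degree is adequate. The $T$-criterion of Atkinson and Fedorov (1975) measures the quality of a design for this decision by the noncentrality parameter of the $F$-test. Dette and Titoff (2009) related the criterion to best uniform approximation. Dette, Melas and Shpilev (2012) used this relation to find explicit designs for polynomials of degrees $n-2$ and $n$ in one factor, confirming a conjecture of Atkinson (2010).

These designs depend on the coefficients whose presence is to be tested. For this reason Dette, Melas and Shpilev (2012) closed with the problem of finding Bayesian or standardized maximin designs. The latter maximize the smallest efficiency over the alternatives; see Dette (1997). Dette, Melas and Shpilev (2013) treated this problem for one factor and degrees differing by two. They also proved that for nested linear models differing by $s$ parameters the maximin efficiency is at least $1/s$. For related work see Dette, Melas and Guchenko (2015) and Dette, Melas and Shpilev (2017).

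Much less is known for several factors. Yue, Vandenberghe and Wong (2019) compute $T$-optimal designs by semidefinite relaxation. The standardized criterion has an additional difficulty, because its denominator is the error of a multivariate Chebyshev approximation. Even for a monomial in three variables on the ball, this error has been found in closed form only in special cases; see Xu (2004) and Dressler et al. (2024). We are not aware of an earlier determination of the maximin efficiency, or of its order, for multi-factor models of arbitrary degree. The question matters because $s$ grows quickly with the degree and the number of factors.

We show that the maximin efficiency can be found without solving the individual approximation problems, and that it can be far larger than $1/s$. Table 1 illustrates this for the arcsine design on the ball. The reciprocal of its minimal efficiency is the factor by which the sample size must be increased to match, at every alternative, the noncentrality parameter of the locally optimal design.

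**Table 1.** *Exact reciprocal of the minimal $T$-efficiency of the arcsine design on the $d$-dimensional ball, for degrees $n-1$ and $n$. The value of $s$ is in parentheses.*

| $n$ | 2 | 3 | 4 | 6 | 10 |
|---|---|---|---|---|---|
| $d=3$ | 6 (6) | 8 (10) | 10 (15) | 14 (28) | 22 (66) |
| $d=5$ | 12 (15) | 20 (35) | 30 (70) | 56 (210) | 132 (1001) |
| $d=9$ | 30 (45) | 70 (165) | 140 (495) | 420 (3003) | 2002 (43758) |

Section 3 gives the complete solution on the sphere for consecutive degrees. Section 4 treats the ball, within an absolute constant for all degrees and dimensions, and exactly for $(k,n)=(1,2)$ and $(2,3)$. Section 5 determines the order of the maximin efficiency for products of balls and simplices and, for consecutive degrees, for every centrally symmetric convex body in the plane.

Several tools are classical. Double sums of polynomials of inner products are the basic device of Delsarte, Goethals and Seidel (1977). The passage from the sphere to the ball and the simplex follows Xu (1998a, 1998b). Inscribed ellipses were used for polynomial inequalities by Sarantopoulos (1991).

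## 2. The standardized maximin problem revisited

Consider the model $y=\eta(x)+\varepsilon$ on a compact design space $\mathcal X$, with uncorrelated centered errors of equal variance. Let $\mathcal P_n$ denote the polynomials of total degree at most $n$, restricted to $\mathcal X$. The rival models are $U=\mathcal P_k$ and $W=\mathcal P_n$, where $0\le k<n$, and $s=\dim W-\dim U$. The definitions and the lemma below apply to any finite-dimensional spaces $U\subsetneq W$ of continuous functions.

A design is a probability measure $\xi$ on $\mathcal X$. For the polynomial models only its moments up to order $2n$ matter. By Carathéodory's theorem every design can thus be replaced by an equivalent one with finite support. For $\eta\in W$ put
$$
T(\xi,\eta)=\min_{q\in U}\int(\eta-q)^2\,d\xi,\qquad R(\eta)=\max_\xi T(\xi,\eta).
$$
The minimal efficiency of a design and the maximin efficiency are
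$$
e(\xi)=\inf_{\eta\in W\setminus U}\frac{T(\xi,\eta)}{R(\eta)},\qquad e^*(\mathcal X)=\max_\xi e(\xi).
$$
The function $e$ is concave and upper semicontinuous, so the maximum exists. A maximizer is called *standardized maximin $T$-optimal*, or briefly *maximin*. By Theorem 3.3 of Dette, Melas and Shpilev (2013),
$$
e^*(\mathcal X)\ge 1/s.\tag{2.1}
$$

A *contrast* is a finitely supported signed measure $\mu$ of total variation at most one such that $\mu(q):=\int q\,d\mu=0$ for all $q\in U$. The duality theory of uniform approximation gives
$$
R(\eta)^{1/2}=\min_{q\in U}\max_{x\in\mathcal X}|\eta(x)-q(x)|=\max_{\mu}\mu(\eta),\tag{2.2}
$$
where the last maximum is over all contrasts; see Rivlin and Shapiro (1961) and Dette and Titoff (2009). The functionals induced by contrasts on $W$ form a compact set.

**Lemma 2.1.** (a) *Let $\xi$ have a nonsingular information matrix in the model $W$. Let $K$ be the reproducing kernel of $W$ in $L^2(\xi)$, and put $K_\mu=\int K(\cdot,y)\,d\mu(y)$. Then*
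$$
\frac1{e(\xi)}=\max_\mu\|K_\mu\|^2=\max_\mu\iint K(x,y)\,d\mu(x)\,d\mu(y).
$$
*The minimal efficiency is attained precisely at the functions $\eta\in cK_\mu+U$, where $c\ne0$ and $\mu$ is a maximizing contrast.*

(b) *For every bounded random element $\eta$ of $W$,*
$$
e^*(\mathcal X)\,\mathbb E R(\eta)\le\max_{x\in\mathcal X}\mathbb E\,\eta(x)^2 .
$$

**Proof.** Let $\psi$ be the component of $\eta$ orthogonal to $U$ in $L^2(\xi)$. Then $T(\xi,\eta)=\|\psi\|^2$ and $\mu(\eta)=\langle\psi,K_\mu\rangle$. Moreover, $K_\mu$ is orthogonal to $U$ and $\|K_\mu\|^2=\mu(K_\mu)$. Part (a) follows from (2.2) and the Cauchy–Schwarz inequality, including its equality case. For (b), take expectations in $e(\xi)R(\eta)\le\int\eta^2d\xi$. ∎

## 3. Maximin designs on the sphere

Let $\mathbb S^d\subset\mathbb R^{d+1}$, $d\ge1$, be the unit sphere with uniform distribution $\sigma$. We recall some facts from Dai and Xu (2013) and Szegő (1975).

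The space $\mathcal P_n$ is the orthogonal sum of the spaces $\mathcal H_0,\dots,\mathcal H_n$ of spherical harmonics. These are absolutely irreducible and pairwise inequivalent under the orthogonal group, and
$$
\dim\mathcal H_j=\binom{j+d-1}{d-1}+\binom{j+d-2}{d-1},\qquad j\ge1.\tag{3.1}
$$
The reproducing kernel of $\mathcal H_j$ is $Z_j(x\cdot y)$, where
$$
\sum_j Z_j(t)z^j=(1-z^2)(1-2tz+z^2)^{-(d+1)/2}.
$$
The Gegenbauer polynomials, defined by $\sum_jC_j^\lambda(t)z^j=(1-2tz+z^2)^{-\lambda}$, satisfy
$$
C_j^\lambda(\cos\theta)=\sum_{a=0}^jg_a(\lambda)\,g_{j-a}(\lambda)\cos((j-2a)\theta),\qquad g_a(\lambda)=\frac{\Gamma(a+\lambda)}{\Gamma(\lambda)\,a!}.\tag{3.2}
$$

Write $g_a=g_a((d+1)/2)$, and let $T_j$ be the Chebyshev polynomial of the first kind. The generating functions show that $Z_0+\dots+Z_n=C_n^{(d+1)/2}+C_{n-1}^{(d+1)/2}$. Hence the kernel of $\mathcal P_n$ in $L^2(\sigma)$ is
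$$
K(x,y)=\sum_{j=0}^n\kappa_jT_j(x\cdot y),\qquad \kappa_j=2g_{\lfloor(n-j)/2\rfloor}\,g_{\lfloor(n+j)/2\rfloor}\quad(j\ge1).\tag{3.3}
$$

A *sectoral harmonic* of degree $n$ is a function $\operatorname{Re}(x\cdot u+\mathrm i\,x\cdot v)^n$ with orthonormal vectors $u,v$. By irreducibility these functions span $\mathcal H_n$. Finally, define
$$
a_{n,d}=\frac1{2g_n}=\frac{n!\,\Gamma(\frac{d+1}2)}{2\,\Gamma(n+\frac{d+1}2)} .
$$

**Theorem 3.1.** *Let $\mathcal X=\mathbb S^d$, $n\ge1$ and $k=n-1$.*

(a) *The maximin efficiency is $e^*(\mathbb S^d)=a_{n,d}$.*

(b) *A design is maximin if and only if its moments up to order $2n$ are those of $\sigma$.*

(c) *A maximin design has efficiency $a_{n,d}$ at $\eta$ if and only if $\eta$ is, modulo $\mathcal P_{n-1}$, a nonzero multiple of a sectoral harmonic of degree $n$.*

**Proof.** For $j<n$ the function $T_j(x\cdot y)$ belongs to $\mathcal P_{n-1}$ in the variable $x$. Since $|T_n|\le1$ on $[-1,1]$, every contrast satisfies
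$$
\iint K\,d\mu\,d\mu=2g_n\iint T_n(x\cdot y)\,d\mu(x)\,d\mu(y)\le2g_n.\tag{3.4}
$$
Lemma 2.1(a) gives $e(\sigma)\ge a_{n,d}$.

Let $\mu_1$ have masses $(-1)^i/(2n)$ at the points
$$
(\cos(i\pi/n),\sin(i\pi/n),0,\dots,0),\qquad i=0,\dots,2n-1 .
$$
Applied to a trigonometric polynomial of degree $n$ on this great circle, $\mu_1$ returns the coefficient of $\cos n\theta$. It is therefore a contrast, and $\int(x\cdot y)^nd\mu_1(y)=2^{1-n}Y(x)$, where $Y(x)=\operatorname{Re}(x_1+\mathrm ix_2)^n$. It follows that
$$
K_{\mu_1}=2g_nY,\qquad \mu_1(Y)=R(Y)=1,\qquad \int Y^2d\sigma=a_{n,d}.\tag{3.5}
$$
Apply Lemma 2.1(b) to $Y\circ Q$, where $Q$ is a Haar distributed orthogonal matrix. This gives $e^*\le a_{n,d}$ and proves (a), as well as the sufficiency in (b).

Conversely, let $\xi$ be maximin. For every $Q$ we have
$$
a_{n,d}\le T(\xi,Y\circ Q)\le\int(Y\circ Q)^2d\xi .
$$
The right-hand side is continuous in $Q$ and has mean $a_{n,d}$, so both inequalities are equalities. Equality in the second one shows that $\xi$ annihilates the span of the products $hq$ with $h\in\mathcal H_n$ and $q\in\mathcal P_{n-1}$.

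This span is invariant, so it contains each $\mathcal H_j$ to which it is not orthogonal. For $1\le j\le2n-1$ and a unit vector $u$, the integral of $(Z_nZ_{|n-j|}Z_j)(x\cdot u)$ with respect to $\sigma$ is nonzero, because the largest of the three degrees is the sum of the other two. Thus $\xi$ annihilates $\mathcal H_1,\dots,\mathcal H_{2n-1}$.

Furthermore, $\operatorname{Re}z^{2n}=(\operatorname{Re}z^n)^2-(\operatorname{Im}z^n)^2$. For $z=x\cdot u+\mathrm i\,x\cdot v$ both squares have $\xi$-integral $a_{n,d}$. Hence $\xi$ also annihilates $\mathcal H_{2n}$, which proves (b).

By Lemma 2.1(a) and (3.5), part (c) follows if equality in (3.4) forces $\mu$ to be an orthogonal image of $\mu_1$. In the case of equality, $\mu$ has total variation one, and $T_n(x\cdot y)$ is the product of the signs of any two atoms $x,y$. Their angle is therefore a multiple of $\pi/n$, and it is an even multiple exactly when the signs agree.

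Fix an atom $x$. The image of $\mu$ under $y\mapsto x\cdot y$ has total variation one, is supported on the $n+1$ points $\cos(i\pi/n)$, and annihilates the polynomials of degree $n-1$. Up to sign there is only one such measure. Its absolute masses are $1/(2n)$ at $\pm1$ and $1/n$ at the other points. Consequently every atom of $\mu$ has absolute mass $1/(2n)$ and its antipode is an atom. This settles the case $n=1$.

For $n\ge2$, every atom has exactly two neighbors at angle $\pi/n$. These neighbors have the same sign, so the angle between them is at least $2\pi/n$. By the triangle inequality the three points lie on a great circle. Passing from neighbor to neighbor, we obtain a regular $2n$-gon with alternating signs, and it carries all the mass. ∎

For fixed $d$ we have $a_{n,d}\sim\frac12\Gamma(\frac{d+1}2)\,n^{-(d-1)/2}$, whereas $s$ is of order $n^{d-1}$. The maximin efficiency is thus of order $s^{-1/2}$. That $\sigma$ is among the optimal designs is expected from invariance, as it is for estimation [see Dette, Melas and Pepelyshev (2005)]. The new information lies in the value and in the equality cases.

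The argument also gives a dimension-free Chebyshev inequality. For a form $h=\sum_{|\beta|=n}h_\beta x^\beta$,
$$
\min_{q\in\mathcal P_{n-1}}\max_{|x|\le1}|h(x)-q(x)|^2\le2^{1-n}\sum_{|\beta|=n}\frac{\beta!}{n!}\,h_\beta^2 .
$$
Indeed, $\sum_\beta(n!/\beta!)\,\mu(x^\beta)^2=\iint(x\cdot y)^nd\mu\,d\mu\le2^{1-n}$ for every contrast on the ball, and the Cauchy–Schwarz inequality applies. Equality holds for $h=\operatorname{Re}(x_1+\mathrm ix_2)^n$.

## 4. Maximin and nearly maximin designs on the ball

The following lemma transfers results from spheres to other design spaces. We state it in the generality needed in Section 5.

Let $\mathbb S$ be a product of spheres, with uniform distribution $\sigma$, and let $G$ be the product of their orthogonal groups. The tensor products of spaces of spherical harmonics are irreducible under $G$, and we call them *blocks*. Let $\tilde U\subset\tilde W$ be finite sums of blocks, and let $\Pi$ denote averaging over a finite subgroup of $G$. Assume that $\pi:\mathbb S\to\mathcal X$ is continuous and onto, and that $\eta\mapsto\eta\circ\pi$ maps $\mathcal P_k$ onto $\Pi\tilde U$ and $\mathcal P_n$ onto $\Pi\tilde W$. Let $\xi_{\mathcal X}$ be the image of $\sigma$ under $\pi$.

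**Lemma 4.1.** *Let $1/v$ be the minimal efficiency of $\sigma$ for the models $\tilde U$ and $\tilde W$. If $\dim\Pi\mathcal H\ge\gamma\dim\mathcal H$ for every block $\mathcal H\subset\tilde W$, where $\gamma>0$, then*
$$
\frac1v\le e(\xi_{\mathcal X})\le e^*(\mathcal X)\le\frac1{\gamma^2v}.
$$

**Proof.** The projection $\Pi$ is a contraction in the uniform norm and in $L^2(\sigma)$. In both norms, an element of $\Pi\tilde W$ thus has the same distance from $\tilde U$ as from $\Pi\tilde U$. This proves the first inequality.

For the last one, take a maximizing contrast $\mu$ on $\mathbb S$, so that $\|K_\mu\|^2=v$. Let $Q$ be Haar distributed on $G$, and regard $\eta=\Pi(K_\mu\circ Q)$ as a random polynomial on $\mathcal X$. By convexity, $\mathbb E\,\eta(x)^2\le v$ for every $x$. Since $K_\mu\circ Q$ represents a rotated contrast, (2.2) yields
$$
R(\eta)^{1/2}\ge\langle K_\mu\circ Q,\ \Pi(K_\mu\circ Q)\rangle .
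$$
By Schur's lemma, the average of the conjugates of $\Pi$ acts on a block $\mathcal H$ as the scalar $\dim\Pi\mathcal H/\dim\mathcal H$. The expectation of the right-hand side is therefore at least $\gamma v$. Hence $\mathbb ER(\eta)\ge\gamma^2v^2$, and Lemma 2.1(b) completes the proof. ∎

We also need a family of contrasts on the circle. For $L\ge1$ put $N=k+L$. Let $\mu_L$ have the masses
$$
\frac{(-1)^i}{2N}F_L\Bigl(\frac{i\pi}N\Bigr),\qquad F_L(\theta)=\sum_{|j|<L}\Bigl(1-\frac{|j|}L\Bigr)e^{\mathrm ij\theta}\ge0,
$$
at the angles $i\pi/N$, $i=0,\dots,2N-1$. Its total variation is one, and
$$
\hat\mu_L(j):=\int e^{\mathrm ij\theta}d\mu_L(\theta)=\sum_{p\text{ odd}}\Bigl(1-\frac{|j-pN|}L\Bigr)_+ .
$$
In particular,
$$
\hat\mu_L(j)=0\quad(|j|\le k),\qquad \hat\mu_L(k+j)\ge j/L\quad(1\le j\le L).\tag{4.1}
$$
For $k=n-1$ and $L=1$ this is the polygon of Section 3. For $k=n-2$ and $L=2$, the projection of $|\mu_2|$ onto the first axis is the design $\xi_1$ in Theorem 3.1 of Dette, Melas and Shpilev (2012).

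Let $\mathbb B^d$ be the unit ball of $\mathbb R^d$. The *arcsine design* $\xi_{\mathbb B}$ has density proportional to $(1-|x|^2)^{-1/2}$. It is known as the limit of the $D$-optimal designs for increasing degree [Bloom et al. (2010)]. With the coefficients in (3.3), put
$$
V=\sum_{j=k+1}^n\kappa_j .
$$

**Theorem 4.1.** *Let $d\ge1$ and $0\le k<n$.*

(a) *On $\mathbb S^d$ the uniform distribution is maximin, and $1/V\le e^*(\mathbb S^d)\le24/V$.*

(b) *On the ball,*
$$
e^*(\mathbb S^d)\le e(\xi_{\mathbb B})\le e^*(\mathbb B^d)\le\Bigl(\frac{2n+d-1}{n+d-1}\Bigr)^2e^*(\mathbb S^d).
$$
*In particular, $e(\xi_{\mathbb B})/e^*(\mathbb B^d)$ is always at least $1/4$, and it tends to one if $n/d\to0$.*

(c) *If $k=n-1$, then $e(\xi_{\mathbb B})=a_{n,d}$.*

**Proof.** Lemma 4.1 with the trivial subgroup shows that $\sigma$ is maximin. As in (3.4), the terms with $j\le k$ in (3.3) are annihilated by a contrast, and the remaining terms contribute at most $V$. On the other hand, placing $\mu_L$ on a great circle gives
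$$
\iint K\,d\mu_L\,d\mu_L=\sum_{j=k+1}^n\kappa_j\,\hat\mu_L(j)^2.\tag{4.2}
$$
We show in the Appendix that this sum is at least $V/24$ for a suitable $L$. This proves (a).

For (b), write the points of $\mathbb S^d$ as $(x_0,x)$, put $\pi(x_0,x)=x$, and let $\Pi$ average over the reflection $x_0\mapsto-x_0$. The image of $\sigma$ is $\xi_{\mathbb B}$. Since $x_0^2=1-|x|^2$, the invariant spherical polynomials of degree at most $j$ are exactly the polynomials of degree at most $j$ on the ball. Hence $\dim\Pi\mathcal H_j=\binom{j+d-1}{d-1}$, and (3.1) gives
$$
\frac{\dim\Pi\mathcal H_j}{\dim\mathcal H_j}=\frac{j+d-1}{2j+d-1}\ge\frac{n+d-1}{2n+d-1},\qquad1\le j\le n.
$$
Now (b) follows from Lemma 4.1.

Finally, the sectoral harmonic $\operatorname{Re}(x_1+\mathrm ix_0)^n$ is invariant under the reflection. For $k=n-1$ it defines an alternative on the ball at which the efficiency is $a_{n,d}$. Together with (b) this proves (c). ∎

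For the two comparisons most common in response surface methodology, the problem on the ball can be solved exactly.

**Theorem 4.2.** *Let $\mathcal X=\mathbb B^d$, $d\ge2$, $k=n-1$ and*
$$
\rho=\frac2{(d+2n-3)(d+2n-2)} .
$$

(a) *For $n=2$, the design with mass $\rho$ at the center and mass $1-\rho$ spread uniformly over the boundary is maximin, and*
$$
e^*(\mathbb B^d)=\frac{4(d+3)}{(d+1)(d+2)^2}.
$$

(b) *For $n=3$, put $y=(1-\rho)z$ and let $z\in(0,1)$ maximize*
$$
\Phi(z)=\frac{y^2z(1-z)}{(1-y)^2+y(1-z)} .
$$
*Define*
$$
t=\frac{y(1-z)}{1-y},\qquad w=\frac{(1-y)^2}{(1-t)\{(1-y)^2+y(1-z)\}} .
$$
*The design that spreads mass $w$ uniformly over the sphere of radius $\sqrt t$ and mass $1-w$ uniformly over the boundary is maximin, and*
$$
e^*(\mathbb B^d)=\frac{24\,\Phi(z)}{d(d+2)(d+4)} .
$$

**Proof.** By concavity it suffices to consider orthogonally invariant designs. Put $u=|x|^2$ and
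$$
c_j=\int u^jd\xi,\qquad D=\min_{a\in\mathbb R}\int u^{n-2}(u-a)^2d\xi=c_n-\frac{c_{n-1}^2}{c_{n-2}} .
$$
Modulo $\mathcal P_{n-1}$, every alternative has the form $\eta=h_n+|x|^2h_{n-2}$, where $h_j$ is a harmonic form of degree $j$. With norms taken for the uniform distribution on the boundary,
$$
T(\xi,\eta)=c_n\|h_n\|^2+D\|h_{n-2}\|^2 .
$$
We may assume $D>0$. Let $A(\mu)$ and $B(\mu)$ be the squared norms of the functionals $h_n\mapsto\mu(h_n)$ and $h_{n-2}\mapsto\mu(|x|^2h_{n-2})$. Then
$$
\sup_\eta\frac{\mu(\eta)^2}{T(\xi,\eta)}=\frac{A(\mu)}{c_n}+\frac{B(\mu)}D,\tag{4.3}
$$
and $1/e(\xi)$ is the maximum of this expression over all contrasts.

We first show that only two contrasts matter. The alternating $2n$-gon on the boundary has $(A,B)=(A_1,0)$, where $A_1=1/a_{n,d-1}$. Its projection onto the first axis maps a form $h$ of degree $n$ to $2^{1-n}h(1,0,\dots,0)$. For this second contrast,
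$$
(A,B)=(A_2,B_2)=4^{1-n}(\nu_n,\nu_{n-2}),
$$
where $\nu_j$ is the dimension of the space of harmonic forms of degree $j$ in $d$ variables.

Every contrast satisfies $B\le B_2$, because $\bigl||x|^2-\frac12\bigr|\le\frac12$ and $\bigl|x_1(|x|^2-\frac34)\bigr|\le\frac14$ on the ball. A second linear inequality for $(A,B)$ comes from the arcsine design, for which (4.3) is at most $1/a_{n,d}$ by Theorem 4.1(c). Both of our contrasts give equality there, as is seen from the alternatives $\operatorname{Re}(x_1+\mathrm ix_2)^n$ and $\operatorname{Re}(x_1+\mathrm ix_0)^n$.

All pairs $(A,B)$ therefore lie in the quadrilateral with vertices $(0,0)$, $(A_1,0)$, $(A_2,B_2)$ and $(0,B_2)$. Consequently,
$$
\frac1{e(\xi)}=\max\Bigl\{\frac{A_1}{c_n},\ \frac{A_2}{c_n}+\frac{B_2}D\Bigr\}.\tag{4.4}
$$
The two terms agree exactly when $D/c_n$ has the same value as for $\xi_{\mathbb B}$. For that design $c_j/c_{j-1}=(d+2j-2)/(d+2j-1)$, so this value is $\rho$.

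Next we show that an invariant maximin design satisfies $D=\rho c_n$. If $D>\rho c_n$, the first term in (4.4) is strictly the larger one, and adding a little mass on the boundary reduces it.

If $D<\rho c_n$, the second term is strictly the larger one. We mix $\xi$ with an invariant design for which $D=4^{1-n}$. Such a design has $u=0,1$ with equal probabilities for $n=2$, and $u=\frac14,1$ with probabilities $\frac23,\frac13$ for $n=3$. Since $D$ is concave in the design and $c_n\le1$, a small admixture reduces the second term provided that
$$
\frac{\nu_n}{\nu_{n-2}}\rho^2<4^{1-n}-D.\tag{4.5}
$$
For $n=2$ the left-hand side is $2(d-1)/\{(d+1)^2(d+2)\}\le\frac1{16}$, and $D\le\rho\le\frac16$. For $n=3$ it is $2(d-1)/\{3(d+3)^2(d+4)\}\le\frac1{144}$. In this case $D\le\int u(1-u)^2d\xi\le(1-c_3)/4$ and $D\le c_3/15$, so that $D\le\frac1{19}$. Thus (4.5) holds in both cases.

It remains to maximize $e(\xi)=a_{n,d-1}c_n$ subject to $D=\rho c_n$. For $n=2$ we have $c_2\le c_1^2/c_2=1-\rho$, with equality for the design in (a).

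For $n=3$ put $z=c_3/c_2$ and $y=c_2/c_1$. The constraint becomes $y=(1-\rho)z$, and $D>0$ implies $0<z<1$. The Cauchy–Schwarz inequality for the measure $(1-u)\,d\xi$ gives $(c_1-c_2)^2\le(1-c_1)(c_2-c_3)$, that is,
$$
c_1\le\frac{y(1-z)}{(1-y)^2+y(1-z)} .
$$
Hence $c_3=c_1yz\le\Phi(z)$. For every $z\in(0,1)$ the numbers $t$ and $w$ lie in $(0,1)$, and the corresponding design has $c_2/c_1=y$, $c_3/c_2=z$ and $c_3=\Phi(z)$. This proves (b). ∎

The design in (a) is the $D$-optimal design of Kiefer (1961) for quadratic regression on the ball. In this case, optimal estimation and maximin discrimination require no compromise.

**Example 4.1.** For quadratic against cubic regression on the disc we have $\rho=1/15$ and $z\approx0.965$. The maximin design takes about 35% of the observations on the circle of radius $0.56$ and the rest on the boundary. Each circle may be replaced by a regular heptagon. The minimal efficiency is about $0.33$, compared with the bound $1/4$ in (2.1).

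## 5. The influence of the design space

Let $\Delta^p=\{x\in[0,\infty)^{p+1}:\sum_i x_i=1\}$ be the simplex of mixture experiments. On $\Delta^p$ we use the Dirichlet distribution with all parameters equal to $1/2$, and on a ball we use the arcsine design. Products of these spaces include cubes, cylinders and the regions of mixture experiments with process variables. In the next theorem and its proof, $\asymp$, $\lesssim$ and $\gtrsim$ hide positive constants depending only on $d$.

**Theorem 5.1.** *Let $\mathcal X$ be a product of $r$ balls or simplices of dimensions $d_1,\dots,d_r\ge1$, let $d=\sum_i d_i$, and let $\xi_{\mathcal X}$ be the product of the designs just specified. Then, for all $0\le k<n$,*
$$
e^*(\mathcal X)\asymp e(\xi_{\mathcal X})\asymp\frac1s\Bigl(\frac n{n-k}\Bigr)^{(d-r)/2}.
$$

**Proof.** We apply Lemma 4.1 on $\mathbb S=\prod_i\mathbb S^{d_i}$. For a ball we use the map and the reflection from Theorem 4.1, and put $\epsilon_i=1$. For a simplex we square all coordinates, use the group of sign changes, and put $\epsilon_i=2$.

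For $l\in\mathbb N_0^r$ write $|l|=\sum_i l_i$. Let $\tilde U$ and $\tilde W$ be the sums of the blocks $\bigotimes_i\mathcal H_{\epsilon_il_i}$ with $|l|\le k$ and $|l|\le n$, respectively. Their invariant elements are the two polynomial models on $\mathcal X$. The invariant part of $\mathcal H_{\epsilon_il_i}$ has dimension $\binom{l_i+d_i-1}{d_i-1}$, so (3.1) allows us to take $\gamma=2^{-d}$.

Put $m=n-k$. Since $s\asymp mn^{d-1}$, it is enough to prove that
$$
v\asymp mn^{r-1}(mn)^{(d-r)/2}.\tag{5.1}
$$

On a single sphere $\mathbb S^p$, put $\lambda=(p-1)/2$ and write $Z_l=\sum_{0\le a\le l/2}z_{l,a}T_{l-2a}$. We claim that $z_{l,a}\ge0$ and
$$
\sum_{a\le b}z_{l,a}\asymp\bigl\{(l+1)(\min(b,l)+1)\bigr\}^\lambda,\qquad b\ge0.\tag{5.2}
$$
For $p=1$ this follows from $Z_0=1$ and $Z_l=2T_l$, $l\ge1$. For $p\ge2$ we have $Z_l=(1+l/\lambda)C_l^\lambda$, and (3.2) gives $z_{l,a}\asymp(l+1)^\lambda(a+1)^{\lambda-1}$, which implies (5.2).

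By Lemma 2.1(a), $v$ is the largest double integral, with respect to a contrast on $\mathbb S$, of the kernel
$$
\sum_{k<|l|\le n}\ \sum_{a_1,\dots,a_r}\ \prod_{i=1}^rz^{(i)}_{\epsilon_il_i,\,a_i}\,T_{\epsilon_ij_i}(x_i\cdot y_i),\qquad j_i=l_i-\frac{2a_i}{\epsilon_i}.\tag{5.3}
$$
Here $z^{(i)}$ refers to the $i$th sphere. A term with $|j|\le k$ belongs to $\tilde U$ in the variable $x$ and is annihilated. In every other term all $a_i$ are smaller than $m$. There are at most $m(n+1)^{r-1}$ indices $l$, and $\sum_i(d_i-1)/2=(d-r)/2$. Bounding the Chebyshev polynomials by one and using (5.2), we obtain the upper bound in (5.1).

For the lower bound, consider a curve $x(t)$ in $\mathbb S$ whose $i$th component has angle $t/\epsilon_i$ on a great circle. Along this curve the elements of $\tilde U$ are trigonometric polynomials in $t$ of degree at most $k$. The image of $\mu_m$ is therefore a contrast.

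At the pair $x(t),x(t')$, the product of Chebyshev polynomials in (5.3) equals $\prod_i\cos(j_i(t-t'))$. This is a cosine polynomial with nonnegative coefficients, and its coefficient at frequency $|j|$ is at least $2^{-r}$. Its double integral is thus at least $2^{-r}\hat\mu_m(|j|)^2$. In particular, all terms contribute nonnegatively.

We retain only the terms with
$$
n-\frac m4\le|l|\le n,\qquad l_i\ge\Bigl\lfloor\frac{|l|}{2r}\Bigr\rfloor,\qquad a_i\le\frac m{8r}\qquad(i=1,\dots,r).
$$
For these terms $|j|\ge n-m/2$, so $\hat\mu_m(|j|)\ge1/2$ by (4.1). The number of retained indices $l$ is $\gtrsim mn^{r-1}$, and they satisfy $l_i+1\gtrsim n$. By (5.2), each of them contributes $\gtrsim(mn)^{(d-r)/2}$. This proves (5.1). ∎

For the cube we have $r=d$, and (2.1) gives the correct order for all pairs of degrees. For the ball and the simplex we have $r=1$, and the order is $s^{-1/2}$ whenever $n-k$ is bounded.

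One might attribute this difference between the ball and the cube to the smoothness of the boundary. The next result rules out this explanation, since it applies to arbitrarily small smooth perturbations of the disc.

**Theorem 5.2.** *Let $\mathcal X\subset\mathbb R^2$ be a centrally symmetric compact convex set with nonempty interior, and let $k=n-1$, so that $s=n+1$. If $\mathcal X$ is bounded by an ellipse, then*
$$
a_{n,2}\le e^*(\mathcal X)\le4a_{n,2},\qquad a_{n,2}\sim\tfrac14\sqrt{\pi/n}.
$$
*Otherwise there is a constant $C_{\mathcal X}$ such that, for all $n\ge1$,*
$$
\frac1{n+1}\le e^*(\mathcal X)\le\frac{C_{\mathcal X}}{n+1}.
$$

**Proof.** The problem is affinely invariant, so the first assertion follows from Theorems 3.1 and 4.1. In the second, only the upper bound for large $n$ needs proof. We construct a family of inscribed ellipses, each touching the boundary at two pairs of points. We then construct alternatives concentrated near these ellipses and average over the family. Constants may depend on $\mathcal X$.

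*Step 1: The ellipses.* Assume that the inscribed ellipse of largest area is the unit circle. Let $h(\varphi)$ be the support function of $\mathcal X$ in the direction $u_\varphi=(\cos\varphi,\sin\varphi)^T$, and put $H(\omega)=h(\omega/2)^2$. This function is $2\pi$-periodic, $H\ge1$ and $H\not\equiv1$.

By the theorem of John (1948), the identity matrix is a positive combination of matrices $u_\varphi u_\varphi^T$ with $h(\varphi)=1$. Hence zero lies in the convex hull of $\{e^{\mathrm i\omega}:H(\omega)=1\}$, and each component of $\{H>1\}$ has length at most $\pi$. After a rotation, one component is $(-\beta,\beta)$ with $0<\beta\le\pi/2$.

For $c\ge0$ define
$$
f_c(y)=H(\arcsin y)-c\sqrt{1-y^2},\qquad|y|\le\sin\beta .
$$
Its greatest convex minorant $\check f_c(y)$ is the minimum of the integrals of $f_c$ over probability measures with mean $y$. It is therefore concave and $1$-Lipschitz in $c$. Since $H(\pm\beta)=1$, we also have $1-c\le\check f_c\le1$.

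Put $y_0=\frac12\sin\beta$. If $c_0$ is small and $0<c<c_0$, then $f_c>1$ on $[-y_0,y_0]$. Thus $\check f_c$ agrees with an affine function $\tau(c)+b(c)y$ on an interval $[y_-,y_+]\supset[-y_0,y_0]$, and this affine function touches $f_c$ at $y_\pm$. The coefficients
$$
\tau(c)=\check f_c(0),\qquad b(c)=\frac{\check f_c(y_0)-\check f_c(0)}{y_0}
$$
are differences of concave Lipschitz functions of $c$. The function
$$
\Lambda(\omega)=\tau+c\cos\omega+b\sin\omega
$$
satisfies $\Lambda\le H$ on $[-\beta,\beta]$, with equality at $\omega_\pm=\arcsin y_\pm$.

We claim that $\Lambda\le1$ outside $[-\beta,\beta]$. If not, the open arc $\{\Lambda>1\}$, which avoids $\pm\beta$, lies entirely outside this interval. Its closure is $\{\Lambda\ge1\}$ and contains $\omega_\pm$. Then $\omega_\pm=\pm\beta$ and $\Lambda(\pm\beta)=1$. This gives $b=0$ and $\Lambda(0)>1$, a contradiction. Hence $\Lambda\le H$ everywhere.

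Now $\Lambda(2\varphi)=u_\varphi^TM_cu_\varphi$, where
$$
M_c=\begin{pmatrix}\tau+c&b\\ b&\tau-c\end{pmatrix}=I+O(c).
$$
For small $c_0$ it follows that the ellipse
$$
\mathcal E_c=\{x:q_c(x)=0\},\qquad q_c(x)=x^TM_c^{-1}x-1,
$$
is contained in $\mathcal X$. The linear forms $\ell_\pm(x)=x\cdot u_{\omega_\pm/2}/h(\omega_\pm/2)$ are bounded in modulus by one on $\mathcal X$ and attain this bound on $\mathcal E_c$. We can thus parametrize $\mathcal E_c$ so that $\ell_-=\cos t$ and $\ell_+=\cos(t+\delta)$. Since $\arcsin y_0\le(\omega_+-\omega_-)/2\le\pi/2$, the quantity
$$
|\sin\delta|=(\det M_c)^{1/2}\,|\det(\ell_-,\ell_+)|
$$
is bounded away from zero uniformly in $c$.

*Step 2: The alternatives.* Put $N=n-2$ and
$$
p_c=\sum_{j=1}^{N-1}\cos(j\delta)\,T_{N-j}(\ell_-)\,T_j(\ell_+).
$$
On $\mathcal E_c$, the coefficient of $e^{\mathrm iNt}$ in $p_c$ has real part $\frac14\sum_j\cos^2(j\delta)$. This is at least $N/16$ for large $N$, uniformly in $c$.

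For $x\in\mathcal X$ write $\ell_-(x)=\cos\theta$ and $\ell_+(x)=\cos\psi$. Then $p_c(x)$ is an average of geometric sums, each bounded in modulus by $N$ and by the reciprocal of one of the four numbers $|\sin((\delta\pm\theta\pm\psi)/2)|$. The product of these four numbers is
$$
\tfrac14\bigl|\ell_-^2+\ell_+^2-2\ell_-\ell_+\cos\delta-\sin^2\delta\bigr|=\tfrac14\sin^2\delta\,|q_c(x)| .
$$
Each of them is at least as large as the product. Therefore
$$
p_c(x)^2\le\frac{CN^2}{1+N^2q_c(x)^2},\qquad x\in\mathcal X.\tag{5.4}
$$

Let $w_c(x)=\partial q_c(x)/\partial c$, where derivatives are taken from the right. This is a quadratic form in $x$. By Step 1 it is bounded and of bounded variation in $c$, uniformly for $x\in\mathcal X$. At the point $M_c^{1/2}u_\varphi$ of $\mathcal E_c$ it equals
$$
-u_\varphi^TM_c^{-1/2}M_c'M_c^{-1/2}u_\varphi .
$$
The matrix $M_c'$ is bounded and its diagonal entries differ by two. For small $c_0$, the coefficient of $e^{2\mathrm it}$ in the restriction of $w_c$ to $\mathcal E_c$ thus has modulus at least $1/4$.

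Consequently the restriction of $\eta_c=w_cp_c\in\mathcal P_n$ to $\mathcal E_c$ has an $n$th Fourier coefficient of modulus at least $N/64$. No element of $\mathcal P_{n-1}$ changes this coefficient, and so $R(\eta_c)\ge(N/64)^2$.

*Step 3: Averaging.* By (5.4) and integration by parts,
$$
\int_0^{c_0}\eta_c(x)^2\,dc\le CN\int_0^{c_0}w_c(x)\,\frac{\partial}{\partial c}\arctan\bigl(Nq_c(x)\bigr)\,dc\le C'N
$$
uniformly in $x\in\mathcal X$. Here we used that the arctangent is bounded and that $w_c(x)$ is bounded and of bounded variation. Lemma 2.1(b), with $c$ uniformly distributed on $(0,c_0)$, now gives $e^*(\mathcal X)\le C''/N$. ∎

## 6. Concluding remarks and further discussion

The loss caused by not knowing the alternative is not determined by the number of additional parameters. For a fixed number of factors and a fixed difference in degree, it grows like $\sqrt s$ on the ball and the simplex and like $s$ on the cube. On all product spaces of Theorem 5.1, one design attains the optimal order simultaneously for all pairs of degrees. Efficiency is always measured against the locally optimal design on the same space, and it refers to the noncentrality parameter. A comparison of powers must also take the degrees of freedom of the $F$-test into account.

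Some questions remain open. On the ball with $d\ge2$ we have found maximin designs only for $(k,n)=(1,2)$ and $(2,3)$. On the sphere we have the exact value only for consecutive degrees. For degrees $n-2$ and $n$, Theorem 4.1(a) and (4.2) with $L=2$ give
$$
2g_n+\tfrac12g_{n-1}\le\frac1{e^*(\mathbb S^d)}\le2g_n+2g_{n-1},
$$
and these bounds differ by a factor of at most $8/5$. Finally, the triangle shows that central symmetry cannot be omitted from Theorem 5.2. We do not know which other convex bodies have the order $s^{-1/2}$, or whether ellipsoids are the only symmetric ones when $d\ge3$.

## Appendix: Proof of the lower bound for (4.2)

Put $\kappa_j=0$ for $j>n$. Choose $j_0\in\{1,2\}$ such that the numbers $b_i=\kappa_{k+j_0+2i}$, $i\ge0$, have sum at least $V/2$.

By (3.3), the nonzero terms have the form $b_i=2g_lg_{M-l}$, where $M\in\{n-1,n\}$ is fixed and $l\le M/2$ decreases by one as $i$ increases by one. The ratios
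$$
\frac{g_l}{g_{l-1}}=1+\frac{d-1}{2l}
$$
are nonincreasing in $l$. It follows that $b_{i+1}/b_i$ is at most one and is nonincreasing in $i$, as long as $b_i>0$.

Let $p\ge1$ be the first index with $b_p\le b_0/2$. Then $b_{i+p}\le b_i/2$ for all $i$, and therefore
$$
V/2\le\sum_ib_i\le2pb_0 .
$$
Take $L=j_0+2(p-1)$. The formulas for sums of odd and of even squares show that $\sum_{i<p}(j_0+2i)^2\ge pL^2/3$. By (4.1),
$$
\sum_{j=k+1}^n\kappa_j\,\hat\mu_L(j)^2\ge\frac{b_0}2\sum_{i<p}\frac{(j_0+2i)^2}{L^2}\ge\frac{pb_0}6\ge\frac V{24}.\qquad∎
$$

## References

Atkinson, A. C. (2010). The non-uniqueness of some designs for discriminating between two polynomial models in one variable. In *mODa 9, Advances in Model-Oriented Design and Analysis* 9–16.

Atkinson, A. C. and Fedorov, V. V. (1975). The design of experiments for discriminating between two rival models. *Biometrika* **62** 57–70.

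Bloom, T., Bos, L., Levenberg, N. and Waldron, S. (2010). On the convergence of optimal measures. *Constr. Approx.* **32** 159–179.

Dai, F. and Xu, Y. (2013). *Approximation Theory and Harmonic Analysis on Spheres and Balls*. Springer.

Delsarte, P., Goethals, J. M. and Seidel, J. J. (1977). Spherical codes and designs. *Geom. Dedicata* **6** 363–388.

Dette, H. (1997). Designing experiments with respect to "standardized" optimality criteria. *J. Roy. Statist. Soc. Ser. B* **59** 97–110.

Dette, H., Melas, V. B. and Guchenko, R. (2015). Bayesian $T$-optimal discriminating designs. *Ann. Statist.* **43** 1959–1985.

Dette, H., Melas, V. B. and Pepelyshev, A. (2005). Optimal designs for three-dimensional shape analysis with spherical harmonic descriptors. *Ann. Statist.* **33** 2758–2788.

Dette, H., Melas, V. B. and Shpilev, P. (2012). $T$-optimal designs for discrimination between two polynomial models. *Ann. Statist.* **40** 188–205.

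Dette, H., Melas, V. B. and Shpilev, P. (2013). Robust $T$-optimal discriminating designs. *Ann. Statist.* **41** 1693–1715.

Dette, H., Melas, V. B. and Shpilev, P. (2017). $T$-optimal discriminating designs for Fourier regression models. *Comput. Statist. Data Anal.* **113**. arXiv:1512.07441.

Dette, H. and Titoff, S. (2009). Optimal discrimination designs. *Ann. Statist.* **37** 2056–2082.

Dressler, M., Foucart, S., Joldes, M., de Klerk, E., Lasserre, J. B. and Xu, Y. (2024). Optimization-aided construction of multivariate Chebyshev polynomials. arXiv:2405.10438.

John, F. (1948). Extremum problems with inequalities as subsidiary conditions. In *Studies and Essays Presented to R. Courant* 187–204. Interscience.

Kiefer, J. (1961). Optimum experimental designs V, with applications to systematic and rotatable designs. *Proc. Fourth Berkeley Symp.* **1** 381–405.

Rivlin, T. J. and Shapiro, H. S. (1961). A unified approach to certain problems of approximation and minimization. *J. Soc. Indust. Appl. Math.* **9** 670–699.

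Sarantopoulos, Y. (1991). Bounds on the derivatives of polynomials on Banach spaces. *Math. Proc. Cambridge Philos. Soc.* **110** 307–312.

Szegő, G. (1975). *Orthogonal Polynomials*, 4th ed. Amer. Math. Soc.

Xu, Y. (1998a). Orthogonal polynomials and cubature formulae on spheres and on balls. *SIAM J. Math. Anal.* **29** 779–793.

Xu, Y. (1998b). Orthogonal polynomials and cubature formulae on spheres and on simplices. *Methods Appl. Anal.* **5** 169–184.

Xu, Y. (2004). On polynomials of least deviation from zero in several variables. *Experiment. Math.* **13** 103–112.

Yue, Y., Vandenberghe, L. and Wong, W. K. (2019). $T$-optimal designs for multi-factor polynomial regression models via a semidefinite relaxation method. *Stat. Comput.* **29**. arXiv:1807.08213.
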